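# Minimax Estimation of the Intrinsic Dimension of Functional Data with Contamination

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Functional regression on a manifold begins by estimating the intrinsic dimension from $n$ curves, each measured with noise at $m$ points. We give matching upper and lower bounds for the probability that this step fails. The model consists of closed manifolds of uniformly $\nu$-Hölder curves with reach bounded below, bounded densities, and unknown noise of bounded variance. The lower bounds require the constants defining this class to be sufficiently generous.

For deciding between dimensions $d<d'$, the minimax error lies between $(c\epsilon)^{(d'-d)n}$ and $(C\epsilon)^{(d'-d)n}$, where $\epsilon=n^{-2/d}+(m^{-1}\log m)^{1/2}$ for uniformly random design points. The same holds on a common equispaced grid if $\nu\ge1/2$, while further phases appear below $\nu=1/2$ and $\nu=1/4$. For completely observed curves $\epsilon=n^{-2/d}$, which identifies the exponent left open by earlier bounds for noise-free data. Under the random design with fixed $m$, the two dimensions can be told apart if and only if $m\ge d+1$. We also show that a nearest-neighbour estimator previously suggested for this step can diverge.

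*Some key words:* Common design; Contaminated functional data; Intrinsic dimension; Minimax lower bound; Phase transition; Sparse design.

## 1. INTRODUCTION

A random function may have infinitely many principal components and still lie on a manifold of low dimension (Chen & Müller, 2012). Lin & Yao (2021) used this structure to obtain polynomial rates in nonparametric functional regression. Their procedure smooths each curve, estimates the intrinsic dimension by a ridged version of the estimator of Levina & Bickel (2004), and then regresses on an estimated tangent space. Their regression theory is conditional on the dimension being estimated correctly. Their Theorem 1(a) asserts consistency of that step for densely observed curves, and their Supplementary Material examines sparse designs numerically.

We ask how well the dimension can be estimated by any method. Let $X_1,\dots,X_n$ be independent copies of a random function $X$ on $D=[0,1]$, with values in an unknown submanifold $\mathcal M$ of $\mathcal L^2(D)$. We observe the design points $T_{ij}$ and
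$$X^*_{ij}=X_i(T_{ij})+\zeta_{ij}\qquad(i=1,\dots,n;\ j=1,\dots,m).\tag{1}$$
Since the dimension is an integer, the risk is the probability of error.

The closest earlier work is Kim et al. (2019), on noise-free Euclidean data. For deciding between dimensions $d<d'$, they obtained an upper bound of order $n^{-(d'/d-1-\gamma)n}$ and a lower bound of order $n^{-(2d'-2d+\gamma)n}$, for any $\gamma>0$. The two exponents differ by a factor $2d$. Block et al. (2022) gave noise-free guarantees that do not involve the ambient dimension. For noisy Euclidean data, Koltchinskii (2000) obtained exponentially small errors by deconvolution, and Choi (2026) proved consistency with a growing number of Gaussian replicates. Hall & Vial (2006) studied the linear dimension of functional data. Model (1) differs from the Euclidean settings in that point evaluation is not continuous on $\mathcal L^2(D)$, so that sampling can alter the geometry of $\mathcal M$.

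Our contributions are as follows, under the assumptions of Section 3. First, we determine the order of the $n$th root of the minimax error. For completely observed data the error is $n^{-2(d'/d-1)n}e^{O(n)}$. For closed manifolds with reach bounded below, this doubles the exponent in the upper bound of Kim et al. (2019), and improves their lower bound whenever $d>1$. Second, we locate the phase transitions in $m$. Under a random design the noise enters through $(m^{-1}\log m)^{1/2}$, which is much smaller than the contamination $m^{-\nu/(2\nu+1)}$ of smoothed curves. A common grid is as good as a random design in all regimes only when $\nu\ge1/2$. Third, $d+1$ random measurements per curve are necessary and sufficient to distinguish dimension $d$ from a larger one, even with an unknown noise distribution. Finally, we show that the ridge used by Lin & Yao (2021) is too large for their consistency statement to hold as given.

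Several of our tools come from elsewhere. Least squares fitting over manifolds of bounded reach is studied by Fefferman et al. (2016). Balancing entropy against the volume of a tube is the method of Arias-Castro et al. (2005), and a mixture of manifolds threaded through the sample is the lower-bound device of Kim et al. (2019). The contrast between common and random designs originates with Cai & Yuan (2011).

Section 2 describes the estimator, Section 3 states the results, and Section 4 gives two examples. The main proofs are in Section 5 and the technical lemmas in Section 6.

## 2. ESTIMATION OF THE INTRINSIC DIMENSION

We consider three sampling schemes. In the *random design*, the $T_{ij}$ are independent, uniform on $D$, and independent of the curves. In the *common design*, $T_{ij}=t_j=(j-1/2)/m$. Under *complete observation*, the $X_i$ themselves are available. We write $\|\cdot\|$ for the $\mathcal L^2$ norm and $|\cdot|$ for the Euclidean norm.

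Let $\bar d$ bound the dimension, $L$ the size of the curves, and $\sigma^2$ the noise variance. Divide $D$ into $K$ intervals of equal length, let $\phi_k$ be $K^{1/2}$ times the indicator of the $k$th, and put $\phi=(\phi_1,\dots,\phi_K)^{T}$. Define $\Pi x=m^{-1}\sum_jx(t_j)\phi(t_j)$ for the common design, and $\Pi x=\int_Dx(t)\phi(t)\,dt$ otherwise. The number $K$ will not depend on $n$ or $m$.

We first estimate $\Pi X_i$. Since the noise may have heavy tails, we intersect confidence intervals, as in Devroye et al. (2016).

* Fix $i$ and $k$, and put $Z_j=X^*_{ij}\phi_k(T_{ij})$ and $V=K(L^2+\sigma^2)$.
* For $b=1,\dots,m$, clip each $Z_j$ at $\pm(Vm/b)^{1/2}$ and take the average. Let $I_b$ be the closed interval with this centre and half-length $4(Vb/m)^{1/2}$.
* Let $\hat\xi_{ik}$ be the midpoint of $I_b\cap\dots\cap I_m$, for the smallest $b$ that makes this set nonempty.

Put $\hat\xi_i=(\hat\xi_{i1},\dots,\hat\xi_{iK})^T$, or $\hat\xi_i=\Pi X_i$ under complete observation. With $\mathfrak M_d$ the class of $d$-dimensional manifolds specified in Section 3, define
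$$S_d=\inf_{\mathcal N\in\mathfrak M_d}\Big\{\frac1n\sum_{i=1}^n\operatorname{dist}^2(\hat\xi_i,\Pi\mathcal N)\Big\}^{1/2},\qquad \hat d=\min\{1\le d\le\bar d:S_d\le\lambda\},\tag{2}$$
and $\hat d=\bar d$ if no $d$ qualifies. Here $\lambda=A(m^{-1}\log m)^{1/2}$ for a constant $A$, and $\lambda=0$ under complete observation. The estimator serves to establish the statistical limit; we do not claim that (2) can be computed efficiently.

## 3. THEORETICAL PROPERTIES

For $0<\nu\le1$, let $\Sigma(\nu,L)$ be the set of functions with $|x(t)|\le L$ and $|x(s)-x(t)|\le L|s-t|^\nu$ on $D$. Put $\beta=\nu/(2\nu+1)$. Let $P_x$ be the orthogonal projection onto the tangent space $T_x\mathcal M$, and $P_x^\perp=I-P_x$. For fixed positive constants $\sigma,L,\tau,F$, we assume the following.

* (A1) The $\zeta_{ij}$ are independent and identically distributed, independent of the curves and the design, with mean zero and variance at most $\sigma^2$.
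* (B1) $\mathcal M$ is a smooth compact submanifold of $\mathcal L^2(D)$ without boundary, and $\mathcal M\subset\Sigma(\nu,L)$.
* (B2) For all $x,y\in\mathcal M$, $\|P_x^\perp(y-x)\|\le\|y-x\|^2/(2\tau)$.
* (B3) $X$ has a density at most $F$ with respect to the volume measure of $\mathcal M$.

Condition (B2) is Federer's (1959) criterion for reach at least $\tau$. The density may vanish, so $X$ can be confined to a region of $\mathcal M$ with boundary. Unlike Lin & Yao (2021), we require a nonrandom Hölder constant, but only two moments of the noise.

Let $\mathfrak M_d$ consist of the $d$-dimensional manifolds satisfying (B1) and (B2). Let $\mathcal P_d$ consist of the models satisfying all four conditions in dimension $d$. Define
$$\epsilon_d=\begin{cases}n^{-2/d},&\text{complete observation},\\[2pt] n^{-2/d}+(m^{-1}\log m)^{1/2},&\text{random design},\\[2pt] n^{-2/d}+(m^{-1}\log m)^{1/2}+(mn^{4/d})^{-\beta}+m^{-\nu/(1-2\nu)}1_{\nu<1/4},&\text{common design},\end{cases}\tag{3}$$
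where the last term is absent for $\nu\ge1/4$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\nu,L,\tau,F,\sigma$ and $\bar d$, and all dimensions lie in $\{1,\dots,\bar d\}$.

**THEOREM 1.** *There are constants $K$, $A$ and $C$ such that, for each sampling scheme, all $n\ge1$ and $m\ge2$, and every model in $\mathcal P_{d'}$,*
$$\operatorname{pr}(\hat d>d')\le(2m^{-\bar d})^n,\qquad\operatorname{pr}(\hat d=d)\le(C\epsilon_d)^{(d'-d)n}\quad(d<d').$$
*Under complete observation the first probability is zero.*

For $d<d'$, define the minimax error
$$R(d,d')=\inf_{\tilde d}\ \max_{p\in\{d,d'\}}\ \sup_{\mathcal P_p}\ \operatorname{pr}(\tilde d\ne p),$$
where the infimum is over all estimators. The next result shows that no term of (3) can be improved.

**THEOREM 2.** *There is a constant $C_0$, depending only on $\bar d$, with the following property. If $\min(L,F,1/\tau)\ge C_0$, then for each sampling scheme and all $n\ge1$, $m\ge2$ and $d<d'$,*
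$$R(d,d')\ge(c\epsilon_d)^{(d'-d)n}.$$

The proof uses only connected manifolds, densities bounded away from zero, and Gaussian noise of known variance.

**COROLLARY 1.** *Suppose $\min(L,F,1/\tau)\ge C_0$, $m\ge2$ and $\bar d\ge2$.*

(a) *For each sampling scheme, $R(d,d')^{1/n}\asymp\epsilon_d^{\,d'-d}$. The minimax error over $\mathcal P_1\cup\dots\cup\mathcal P_{\bar d}$ lies between $(c\epsilon_{\bar d-1})^n$ and $(C\epsilon_{\bar d-1})^n$.*

(b) *Under the random design, as $\min(n,m)\to\infty$,*
$$-\log R(d,d')\sim(d'-d)\,n\,\min\Big(\frac2d\log n,\ \frac12\log m\Big).$$
*This exponent is attained by a rule that uses none of $\nu,L,\tau,F,\sigma,\bar d$.*

We make three observations. First, the result for complete observation also holds for closed manifolds in a sufficiently large ball of $\mathbb R^q$, $q>d'$. Such a ball embeds isometrically in a Hölder class, and the lower bound is constructed in $\mathbb R^{d'+1}$. This is the basis of our comparison with Kim et al. (2019), whose regularity conditions are phrased somewhat differently.

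Second, under the random design, $R(d,d')^{1/n}$ has the same order as under complete observation exactly when $m/\log m\gtrsim n^{4/d}$. The smoothness of the curves plays no role. Assuming more than Lipschitz smoothness would not help, since the lower bounds for the first two terms of (3) use a fixed finite-dimensional space of smooth curves.

Third, the common design has two critical exponents, $\nu=1/2$ and $\nu=1/4$, as shown in Table 1. A rough curve can have narrow spikes at the grid points that are almost invisible in $\mathcal L^2(D)$. Such spikes can make a $d$-dimensional manifold look thicker, which gives the third term of (3). They can also make part of a $d'$-dimensional manifold look exactly $d$-dimensional, which gives the fourth.

Table 1: *Dominant term of $\epsilon_d$ when $m\asymp n^\alpha$*

| Design | Low sampling rate | Intermediate | High sampling rate |
|---|---|---|---|
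| Random, or common with $\nu\ge1/2$ | $(m^{-1}\log m)^{1/2}$ if $\alpha d<4$ | none | $n^{-2/d}$ if $\alpha d>4$ |
| Common, $1/4\le\nu<1/2$ | $(m^{-1}\log m)^{1/2}$ if $\alpha d<8\nu$ | $(mn^{4/d})^{-\beta}$ | $n^{-2/d}$ if $\alpha d>2/\nu$ |
| Common, $\nu<1/4$ | $m^{-\nu/(1-2\nu)}$ if $\alpha d<1/\nu-2$ | $(mn^{4/d})^{-\beta}$ | $n^{-2/d}$ if $\alpha d>2/\nu$ |

Theorem 1 is informative only when $C\epsilon_d<1$, which excludes very small $m$. For the random design, the following result covers that case.

**THEOREM 3.** *Consider the random design, and let $d<d'$.*

(a) *If $m\le d$ and $\min(L,F,1/\tau)\ge C_0$, then $R(d,d')\ge1/2$ for every $n$, even without noise.*

(b) *If $m\ge d+1$, then $R(d,d')\le Ce^{-cn}$.*

The threshold $d+1$ does not depend on the noise level or the smoothness of the curves, and does not grow as the reach decreases. By Theorem 2, the exponential order in (b) is optimal for bounded $m$ when $\min(L,F,1/\tau)\ge C_0$.

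## 4. AUXILIARY EXAMPLES

*Example 1.* Let $\psi_1,\dots,\psi_{2d'}$ be smooth orthonormal functions with disjoint supports. Embed the flat torus $\mathbb T^{d'}$ isometrically by
$$x_\theta=\sum_{r=1}^{d'}(\psi_{2r-1}\cos\theta_r+\psi_{2r}\sin\theta_r).$$
In one model, $\theta$ is uniform on $\mathbb T^{d'}$. In the other, $\theta_r=\sum_{l=1}^dr^{l-1}\alpha_l$ modulo $2\pi$, with $\alpha$ uniform on $\mathbb T^d$, in the manner of Joffe (1974). Then $\theta$ is uniform on a closed $d$-dimensional subtorus. Both models satisfy (B1)–(B3) with constants depending only on $d'$.

Any $d$ rows of the matrix $(r^{l-1})$ form a nonsingular integer matrix, which preserves the uniform law on $\mathbb T^d$. Hence any $d$ of the angles are independent and uniform in both models. Each value $x_\theta(t)$ involves at most one angle. The data (1) therefore have the same law in the two models whenever $m\le d$.

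*Example 2.* Let $\hat X_i$ be smoothed curves, and let $\hat G_{(j)}(x)$ be the $j$th smallest of the distances $\|\hat X_i-x\|$. Lin & Yao (2021) average
$$\hat d_k(x)=\Big\{\frac1{k-1}\sum_{j=1}^{k-1}\log\frac{\hat G_{(k)}(x)+\Delta}{\hat G_{(j)}(x)+\Delta}\Big\}^{-1},\qquad\Delta=\frac1{\log m},$$
over $x=\hat X_1,\dots,\hat X_n$ and over $k_1\le k\le k_2$. Suppose $m\asymp n^\alpha$ and $2\le k_1\le k_2\le n^{1-\gamma}$ for some $\alpha,\gamma>0$. Suppose also, as they do, that $(E\|\hat X_i-X_i\|^p)^{1/p}=O(m^{-\beta})$ for every $p$. Then the average tends to infinity in probability under every model in $\mathcal P_d$.

To see this, note that $\hat d_k(x)\ge\Delta/\hat G_{(k)}(x)$. By Lemma 2, $\mathcal M$ can be partitioned into at most $Cr^{-d}$ sets of diameter at most $r=(2Ck_2/n)^{1/d}$. At least half of the $X_i$ lie in sets containing more than $k_2$ sample points. For these,
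$$\hat G_{(k)}(\hat X_i)\le r+2\max_l\|\hat X_l-X_l\|=O_P(n^{-\gamma/d}+m^{-\beta/2})=o_P(\Delta),$$
uniformly in $i$ and $k$, which proves the assertion.

Thus adding this $\Delta$ to the distances does not preserve consistency, contrary to a step in the proof of their Theorem 1(a). The example does not affect their regression results, which are conditional on the correct dimension.

## 5. PROOFS OF MAIN THEOREMS

Write $\kappa=d'-d$ and $\bar\nu=\min(\nu,1/4)$. For the common design put
$$\omega(h)=h^2+(h^4/m)^\beta,\qquad\delta=m^{-\bar\nu/(1-2\bar\nu)}.$$
For the other two schemes put $\omega(h)=h^2$ and $\delta=0$. In all cases,
$$\omega(n^{-1/d})+\delta+\lambda\le C\epsilon_d.\tag{4}$$

*Proof of Theorem 1.* Take $K$ and $m_0$ from Lemma 3, and let $W^2=n^{-1}\sum_i|\hat\xi_i-\Pi X_i|^2$. Take $c_1$ from Lemma 1 and set $A^2=\bar d/c_1$. Markov's inequality gives
$$\operatorname{pr}(W>\lambda)\le2^n\exp(-c_1nm\lambda^2)=(2m^{-\bar d})^n.\tag{5}$$
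Under complete observation $W=0$. Since $S_{d'}\le W$, the first assertion follows.

Fix $d<d'$ and write $\epsilon=\epsilon_d$. For discretely observed data we may assume $m\ge m_0$, because otherwise $\epsilon\ge c$ and the second assertion is trivial for large $C$. We claim that every $\mathcal N\in\mathfrak M_d$ satisfies
$$\operatorname{pr}\{\operatorname{dist}(\Pi X,\Pi\mathcal N)\le r\}\le Cr^\kappa\qquad(r\ge\epsilon).\tag{6}$$
It suffices to consider $r\le1$. By Lemma 2, $\mathcal N$ is a union of at most $Cr^{-d}$ sets of diameter at most $r$. By (4) and Lemma 3(b) applied to $\mathcal N$, the $r$-neighbourhood of $\Pi\mathcal N$ is covered by at most $Cr^{-d}$ balls of radius $Cr$. By Lemma 3(b) applied to $\mathcal M$, the points of $\mathcal M$ that $\Pi$ maps into one such ball form a set of diameter at most $Cr$. This set has probability at most $Cr^{d'}$, by Lemma 2 and (B3). Summing over the balls proves (6).

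It follows that
$$E\exp\{-\epsilon^{-2}\operatorname{dist}^2(\Pi X,\Pi\mathcal N)\}\le\sum_{l\ge0}e^{-l^2}C\{(l+1)\epsilon\}^\kappa\le C\epsilon^\kappa.\tag{7}$$
Suppose $W\le\lambda$ and $\hat d=d$, so that $S_d\le\lambda$. By Minkowski's inequality and (4), one of the at most $e^{Cn}$ manifolds $\mathcal N$ supplied by Lemma 4 satisfies
$$\sum_{i=1}^n\operatorname{dist}^2(\Pi X_i,\Pi\mathcal N)\le Cn\epsilon^2 .$$
For each $\mathcal N$, this event has probability at most $e^{Cn}(C\epsilon^\kappa)^n$, by (7) and Markov's inequality. A union bound, together with (5) and $m^{-1}\le\epsilon$, completes the proof. □

*Proof of Theorem 2.* Suppose that a mixture of data distributions from $\mathcal P_d$ and a data distribution from $\mathcal P_{d'}$ are both bounded below by the same measure, of mass $\pi$. Then the two error probabilities of any estimator add to at least $\pi$, so $R(d,d')\ge\pi/2$. For each term of (3) we construct such a pair with $\pi\ge(c\eta^\kappa)^n$, where $\eta\le1/2$ has the order of that term. This suffices, since the largest term is at least $\epsilon_d/4$.

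Identify $\mathbb R^{d'+1}$ with the span of fixed smooth orthonormal functions $\psi_1,\dots,\psi_{d'+1}$. Write its points as $(u,v,z)\in\mathbb R^d\times\mathbb R^\kappa\times\mathbb R$. For $p\in\{d,d'\}$, fix a smooth closed connected hypersurface $\mathcal N_p$ of the space of the first $p+1$ coordinates that contains $[-1,1]^p\times\{0\}$.

Each model below is the image of the uniform law on $\mathcal N_p$ under a map $\mathrm{id}+G$, where $G:\mathbb R^{d'+1}\to\mathcal L^2(D)$ is smooth and
$$\|DG\|\le1/2,\qquad\|D^2G\|\le1,\qquad G(u,v,z)\in\Sigma(\nu,C'),\tag{8}$$
with $C'$ depending only on $d'$. By Lemma 5, these models belong to $\mathcal P_p$ when $C_0$ is large enough.

The noise is $N(0,\sigma^2)$. Let $Q_{u,v}$ be the law of the data of one subject whose curve is $(u,v,0)$. Let $\rho$ be a fixed smooth function, on $\mathbb R^d$ or $\mathbb R^\kappa$ as needed, equal to one on the centred cube of half-side $1/4$ and to zero outside that of half-side $1/3$.

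*The term $n^{-2/d}$.* Let $h=1/\lceil n^{1/d}\rceil$, and divide $[0,1]^d$ into $h^{-d}\ge n$ cubes of side $h$ with centres $o_l$. Perturb $\mathcal N_d$ by
$$G(u,v,z)=\sum_l\rho\Big(\frac{u-o_l}h\Big)\sum_{r=1}^\kappa a_{lr}\chi_r,\tag{9}$$
and mix over independent coefficients $a_{lr}$, uniform on $[-\eta,\eta]$. The bumps have disjoint supports, so $\|D^jG\|\le C\eta h^{-j}\max_r\|\chi_r\|$ for $j=1,2$. Thus (8) holds with $\chi_r=\psi_{d+r}$ and $\eta=ch^2$. The alternative is the uniform law on $\mathcal N_{d'}$.

Let $\Omega$ be the set of $(u_1,\dots,u_n)$ such that the $u_i$ lie in distinct cubes, each within $h/4$ of the centre in every coordinate. Its Lebesgue measure is at least
$$2^{-dn}\,n!/n^n\ge(2^de)^{-n}.$$
Under the mixture, given unperturbed points $(u_i,0,0)$ with $(u_i)\in\Omega$, the curves are $(u_i,v_i,0)$, with the $v_i$ independent and uniform on $[-\eta,\eta]^\kappa$. Since $2\eta\le1$, both data distributions are bounded below by
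$$c^n\int_\Omega\int_{[-\eta,\eta]^{\kappa n}}\bigotimes_{i=1}^nQ_{u_i,v_i}\,dv\,du,\tag{10}$$
whose mass is at least $(c\eta^\kappa)^n$. This holds for all three sampling schemes.

*The term $(m^{-1}\log m)^{1/2}$.* Use the uniform laws on $\mathcal N_d$ and $\mathcal N_{d'}$, and let $\eta=c(m^{-1}\log m)^{1/2}$ with $c\le1/2$. For $v\in[-\eta,\eta]^\kappa$ and $c$ small enough,
$$\int\Big(\frac{dQ_{u,v}}{dQ_{u,0}}\Big)^2dQ_{u,0}=E\exp\Big[\sigma^{-2}\sum_{j=1}^m\Big\{\sum_rv_r\psi_{d+r}(T_{1j})\Big\}^2\Big]\le e^{Cm\eta^2}\le m^{1/4}.$$
By Jensen's inequality, the same bound holds for the average $\bar Q_u$ of $Q_{u,v}$ over these $v$. Put $s=(2\eta)^\kappa$, so that $sm^{1/4}\le1$. Since $\min(1,x)\ge x-x^2/4$, the measure $Q_{u,0}\wedge s\bar Q_u$ has mass at least $s-s^2m^{1/4}/4\ge s/2$.

Under both models, the law of one subject is bounded below by $c\int_{[0,1]^d}(Q_{u,0}\wedge s\bar Q_u)\,du$. The $n$-fold product of this measure has the required mass.

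*The term $(mn^{4/d})^{-\beta}$.* For the common design and $0<\ell\le1$, define
$$\chi_r(t)=\psi_{d+r}(t)\max\Big(0,\ 1-\min_j|t-t_j|/\ell\Big).$$
Then
$$\chi_r(t_j)=\psi_{d+r}(t_j),\qquad\|\chi_r\|\le C(m\ell)^{1/2},\qquad\chi_r\in\Sigma(\nu,C\ell^{-\nu}),\tag{11}$$
with $C$ depending only on $d'$. Use these functions in (9), with $\ell=(h^4/m)^{1/(2\nu+1)}$ and $\eta=c\ell^\nu\asymp(mn^{4/d})^{-\beta}$. Since $\eta(m\ell)^{1/2}=ch^2$, condition (8) holds. On the grid, $\chi_r$ equals $\psi_{d+r}$, so both data distributions are again bounded below by (10).

*The term $m^{-\nu/(1-2\nu)}$.* Let $\nu<1/4$, $\eta=cm^{-\nu/(1-2\nu)}$ and $\ell=\eta^{1/\nu}$. Leave $\mathcal N_d$ unperturbed, and perturb $\mathcal N_{d'}$ by
$$G(u,v,z)=-\rho(v/\eta)\sum_{r=1}^\kappa v_r\chi_r,$$
with $\chi_r$ as in (11). We have $\eta\ell^{-\nu}=1$ and
$$(m\ell)^{1/2}/\eta=c^{(1-2\nu)/(2\nu)}\le c.$$
Hence $\|DG\|\le Cc\eta$ and $\|D^2G\|\le Cc$, and (8) holds for small $c$. When $\max_r|v_r|\le\eta/4$, the image of $(u,v,0)$ agrees on the grid with $(u,0,0)$. Under both models, the law of one subject is therefore bounded below by $c\eta^\kappa\int_{[0,1]^d}Q_{u,0}\,du$. Taking products finishes the proof. □

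*Proof of Corollary 1.* Decide for $d$ if $\hat d\le d$, and for $d'$ otherwise. Since $\epsilon_d$ is nondecreasing in $d$, summing the bounds of Theorem 1 gives the upper bounds in (a). The lower bounds follow from Theorem 2, using the pair $(\bar d-1,\bar d)$ for the second assertion. The formula in (b) follows by taking logarithms.

For the last assertion, let $C_{(j)}$ be the constant of Theorem 1 when $1/\nu$, $L$, $1/\tau$, $F$, $\sigma$ and $\bar d$ all equal $j$. Use the estimator for the largest $j\le\min(n,m)$ with $C_{(j)}\le\log\min(n,m)$, or for $j=1$ if there is none. Then $j\to\infty$, so any fixed class is eventually contained in the $j$th. Moreover $\log C_{(j)}=o\{\log(1/\epsilon_d)\}$, so the exponent is unchanged. □

*Proof of Theorem 3.* Part (a) is Example 1. For (b), keep only $p=d+1$ measurements per curve. Let $\mathcal Q_d$ and $\mathcal Q_{d'}$ be the sets of laws on $\mathbb R^{2p}$ of one subject's data. They are tight, so their weak closures are compact.

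It suffices to show that these closures are disjoint. Compactness then gives finitely many bounded continuous functions whose vectors of expectations over the two closures are a positive distance apart. Choosing the class nearer to the vector of sample means has error at most $Ce^{-cn}$, by Hoeffding's inequality.

Suppose instead that a sequence in $\mathcal Q_d$ and a sequence in $\mathcal Q_{d'}$ have the same limit. The set $\Sigma(\nu,L)$ is compact in the uniform norm. Along subsequences, the curves and noise variables therefore converge in law, to $(X,\zeta)$ and $(\tilde X,\tilde\zeta)$ respectively. Both limiting noise variables have mean zero, by uniform integrability. Write $X(t)=\{X(t_1),\dots,X(t_p)\}$ for $t\in D^p$, and let $T$ be uniform on $D^p$, independent of the curves.

*Removing the noise.* Let $\varphi_t,\tilde\varphi_t,\chi,\tilde\chi$ be the characteristic functions of $X(t),\tilde X(t),\zeta,\tilde\zeta$. For almost every $t$, and by continuity for every $t$,
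$$\varphi_t(s)\prod_{j=1}^p\chi(s_j)=\tilde\varphi_t(s)\prod_{j=1}^p\tilde\chi(s_j).$$
Following Kotlarski (1967), take $t_1=t_2$ and $s_j=0$ for $j>2$, and put $a=\log(\tilde\chi/\chi)$ near the origin. Then $a(s_1)+a(s_2)$ depends only on $s_1+s_2$. Hence $a$ is locally additive and, being continuous, locally linear. Its derivative at zero vanishes, so $a=0$ near the origin.

Thus $\varphi_t=\tilde\varphi_t$ near the origin for every $t$. Both functions are entire because the curves are bounded, so they agree everywhere. Consequently $\{T,X(T)\}$ and $\{T,\tilde X(T)\}$ have the same law.

*The law of $\{T,X(T)\}$ is singular.* Let $0<r<1$. By Lemma 2, each manifold in the first sequence is covered by at most $Cr^{-d}$ balls of radius $r$ with centres in $\Sigma(\nu,L)$. Passing to a subsequence along which the centres converge, we find that $X$ is almost surely within $\mathcal L^2$ distance $r$ of one of $Cr^{-d}$ fixed curves $x_l$.

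Let $B=r^{-1/(2p)}$. The set
$$\big\{(t,y):\ \max_j|y_j-x_l(t_j)|\le Br\ \text{ for some }l\big\}$$
has Lebesgue measure at most $Cr^{-d}(2Br)^p\le Cr^{1/2}$. By Chebyshev's inequality, it contains $\{T,X(T)\}$ with probability at least $1-p/B^2$. Letting $r\to0$ proves singularity.

*The law of $\{T,\tilde X(T)\}$ is not singular.* By Lemma 2 and (B3), each law of the curve in the second sequence is bounded below by the image, under a chart $\Phi_l:U\to\Sigma(\nu,L)$, of a measure $f_l(u)\,du$ with $0\le f_l\le C$ and $\int f_l\ge c$. Here $U$ is a fixed cube in $\mathbb R^{d'}$.

Along a subsequence, $f_l\to f$ weakly and, by the Arzelà–Ascoli theorem, $\Phi_l\to\Phi$ uniformly. The choice of norm is immaterial, since the uniform and $\mathcal L^2$ topologies agree on $\Sigma(\nu,L)$. The law of $\tilde X$ is then bounded below by the image of $f(u)\,du$ under $\Phi$. Also $\int f>0$ and $|u-u'|\le\|\Phi(u)-\Phi(u')\|\le2|u-u'|$.

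By Rademacher's theorem for Hilbert-valued maps, $\Phi$ is differentiable almost everywhere, and its derivative is injective. Its difference quotients converge boundedly. By Fubini's theorem, for almost every $s\in D$ the function $u\mapsto\Phi(u)(s)$ therefore belongs to $W^{1,2}(U)$, with partial derivatives $\partial_r\Phi(u)(s)$.

Let $J(u,t)=\det\{\partial_r\Phi(u)(t_j)\}_{j,r\le p}$. Expanding the determinants gives, for almost every $u$,
$$\int_{D^p}J(u,t)^2\,dt=p!\,\det\{\langle\partial_r\Phi(u),\partial_{r'}\Phi(u)\rangle\}_{r,r'\le p}>0 .$$
Hence the measure $1_{J\ne0}f(u)\,du\,dt$ is nonzero.

A Sobolev map and its derivative coincide with a $C^1$ map and its derivative outside a set of arbitrarily small measure (Evans & Gariepy, 1992, §6.6). Thus, for almost every $t$, the set $\{u:J(u,t)\ne0\}$ is, up to a null set, a countable union of sets on which $u\mapsto\Phi(u)(t)$ agrees with a $C^1$ submersion into $\mathbb R^p$. Preimages of null sets under submersions are null. The image of $1_{J\ne0}f(u)\,du\,dt$ under $(u,t)\mapsto\{t,\Phi(u)(t)\}$ is therefore absolutely continuous. It is nonzero and bounded above by the law of $\{T,\tilde X(T)\}$, which gives the required contradiction. □

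## 6. TECHNICAL LEMMAS

**LEMMA 1.** *Under (A1) and (B1), for either design, there is $c_1>0$ depending only on $K,L,\sigma$ such that $E\exp(c_1m|\hat\xi_i-\Pi X_i|^2)\le2$.*

*Proof.* Condition on $X_i$ and fix $k$. The $Z_j$ are independent with $EZ_j^2\le V$, and the average of their means is $\mu=(\Pi X_i)_k$. Clipping at $(Vm/b)^{1/2}$ changes each mean by at most $(Vb/m)^{1/2}$. By Bernstein's inequality, the clipped average is within $3(Vb/m)^{1/2}$ of its expectation with probability at least $1-2e^{-b}$. Hence $\operatorname{pr}(\mu\notin I_b)\le2e^{-b}$.

With probability at least $1-4e^{-b}$, all of $I_b,\dots,I_m$ contain $\mu$, and then $\hat\xi_{ik}\in I_b$. Moreover $I_m$ always contains both $\mu$ and $\hat\xi_{ik}$. Thus, for every integer $b\ge1$,
$$\operatorname{pr}\{|\hat\xi_{ik}-\mu|>8(Vb/m)^{1/2}\}\le4e^{-b}.$$
A union bound over $k$ and integration of the tail give the result. □

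The next lemma is standard in Euclidean space. We include a proof because the ambient dimension is infinite. Write $\nabla_w^2\Phi(u)=\Phi(u+w)-2\Phi(u)+\Phi(u-w)$.

**LEMMA 2.** *Let $\mathcal M\in\mathfrak M_d$. For each $x\in\mathcal M$ there is a chart $\Phi=\Phi_x$, from the closed ball of radius $\tau/10$ in $\mathbb R^d$ into $\mathcal M$, with $\Phi(0)=x$ and*
$$|u-u'|\le\|\Phi(u)-\Phi(u')\|\le2|u-u'|,\qquad\|\nabla_w^2\Phi(u)\|\le7|w|^2/\tau.$$
*Its image contains every point of $\mathcal M$ within $\tau/10$ of $x$. Moreover, $\mathcal M$ is covered by at most $C$ sets $\Phi_x(U)$, where $U$ is the centred cube of half-side $\tau/(10d^{1/2})$. Consequently, for $r\le1$, $\mathcal M$ is a union of at most $Cr^{-d}$ sets of diameter at most $r$, and for any $r>0$ a subset of diameter $r$ has volume at most $Cr^d$.*

*Proof.* Rescale so that $\tau=1$. By (B2), unit-speed geodesics have acceleration at most one. Let $y\in\mathcal M$, $\ell=\|y-x\|>0$, and let $v\in T_y\mathcal M$ be a unit vector. The point $z=\exp_y(\ell v)$ satisfies $\|z-y-\ell v\|\le\ell^2/2$ and $\|z-x\|\le2\ell$. Hence
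$$\ell\|P_x^\perp v\|\le\|P_x^\perp(z-x)\|+\|P_x^\perp(y-x)\|+\ell^2/2\le3\ell^2,$$
so that $\|P_x^\perp P_y\|\le3\|y-x\|$.

For any $y,z\in\mathcal M$ within $1/8$ of $x$, this gives
$$\|P_x^\perp(z-y)\|\le\tfrac38\|z-y\|+\tfrac12\|z-y\|^2\le\tfrac12\|z-y\|.$$
On this neighbourhood, the map $y\mapsto P_x(y-x)$ therefore multiplies distances by a factor between $3^{1/2}/2$ and one. It is open on $\{\|y-x\|<1/8\}$, and its norm exceeds $1/10$ when $\|y-x\|=1/8$. Its image meets the closed ball of radius $1/10$ in a nonempty set that is closed and relatively open, and so contains that ball. Let $\Phi$ be the inverse map.

Put $q=\nabla_w^2\Phi(u)$ and $y=\Phi(u)$. Then $P_xq=0$, so $\|P_yq\|\le3\|q\|/8$. Also $\|P_y^\perp q\|\le4|w|^2$ by (B2). Hence $\|q\|\le7|w|^2$.

Returning to the original scale, a maximal $\tau/(10d^{1/2})$-separated subset of $\mathcal M$ has at most $C$ points, since $\Sigma(\nu,L)$ is compact. The sets $\Phi_x(U)$ at these points cover $\mathcal M$. The remaining claims follow from the Lipschitz bounds. □

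The following lemma shows that a fixed number of local averages preserves distances on the manifold, down to the scale $\delta$.

**LEMMA 3.** *There are integers $K$ and $m_0$, depending only on $\nu,L,\tau$, such that the following hold for every $\mathcal M\in\mathfrak M_d$, provided $m\ge m_0$ in the case of the common design.*

(a) *Every chart in Lemma 2 satisfies $|\Pi\nabla_w^2\Phi(u)|\le C\omega(|w|)$.*

(b) *For all $x,y\in\mathcal M$, $\ \|y-x\|/4-C\delta\le|\Pi(y-x)|\le3\|y-x\|+C\delta$.*

*Proof.* (a) We prove this for every $K$, with a constant $C_1$ independent of $K$, assuming $m\ge K$ for the common design. For the other schemes it follows from $|\Pi q|\le\|q\|$.

For the common design, put $q=\nabla_w^2\Phi(u)\in\Sigma(\nu,4L)$. Let $e_j$ be the integral of $q^2$ over $[(j-1)/m,j/m]$. Within distance $\{|q(t_j)|/(8L)\}^{1/\nu}$ of $t_j$ we have $|q|\ge|q(t_j)|/2$. Thus
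$$e_j\ge\tfrac14q(t_j)^2\min\big[m^{-1},\{|q(t_j)|/(8L)\}^{1/\nu}\big],$$
which implies $q(t_j)^2\le4me_j+Ce_j^{2\beta}$. Each of the $K$ intervals contains at most $2m/K$ grid points. The Cauchy–Schwarz and Jensen inequalities give
$$|\Pi q|^2\le\frac2m\sum_jq(t_j)^2\le8\|q\|^2+C(\|q\|^2/m)^{2\beta}.$$
Now apply Lemma 2.

(b) Since $\Sigma(\nu,L)\subset\Sigma(\bar\nu,L)$, we may assume $\nu\le1/4$. Then $4\beta\le2/3$, and $\omega(h)=h^2+\delta^{1-4\beta}h^{4\beta}$ for every scheme.

Fix $0<a\le\tau/10$ with $C_1a\le1/8$. By equicontinuity, we can choose $K$ and then $m_0\ge K$ so that
$$\big||\Pi v|-\|v\|\big|\le1/4\qquad\{v\in\Sigma(\nu,4L/a)\}.\tag{12}$$
If $\|y-x\|>a$, the claim follows by applying (12) to $(y-x)/\|y-x\|$.

If $0<\|y-x\|\le a$, write $y=\Phi_x(w)$, so that $|w|\le\|y-x\|\le2|w|$. Choose $J\ge0$ with $a/2<2^J|w|\le a$, and set $v_j=2^{-j}\{\Phi_x(2^jw)-x\}$. Then $v_0=y-x$ and
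$$v_{j+1}-v_j=2^{-j-1}\nabla^2_{2^jw}\Phi_x(2^jw).$$
By part (a) and Young's inequality,
$$|\Pi(v_0-v_J)|\le C_1\sum_{j<J}2^{-j-1}\omega(2^j|w|)\le C_1a|w|+C\delta^{1-4\beta}|w|^{4\beta}\le|w|/4+C\delta .$$
The function $v_J/|w|$ belongs to $\Sigma(\nu,4L/a)$ and has norm between one and two. By (12), $3|w|/4\le|\Pi v_J|\le9|w|/4$. Hence $|w|/2-C\delta\le|\Pi v_0|\le5|w|/2+C\delta$, which proves (b). □

The next lemma adapts the classical counting argument of Kolmogorov & Tikhomirov (1961) to the modulus $\omega$.

**LEMMA 4.** *Under the conditions of Lemma 3, there is a family of at most $e^{Cn}$ members of $\mathfrak M_d$ with the following property. For every $\mathcal M\in\mathfrak M_d$, the set $\Pi\mathcal M$ is within Hausdorff distance $C\omega(n^{-1/d})$ of $\Pi\mathcal N$ for some $\mathcal N$ in the family.*

*Proof.* By Lemmas 2 and 3, $\Pi\mathcal M$ is the union of the images of a fixed number of maps $g:[0,1]^d\to\mathbb R^K$ with $|g|\le C$ and $|\nabla_w^2g|\le C\omega(|w|)$. These maps are continuous, because $\Pi$ is continuous on $\Sigma(\nu,L)$. We shall use
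$$\omega(2h)\le4\omega(h),\qquad\omega(h/2)\le2^{-4\beta}\omega(h).$$

Let $\Gamma_j=2^{-j}\mathbb Z^d\cap[0,1]^d$. For $j\ge1$, each $u\in\Gamma_j$ is the midpoint of two points $u^\pm\in\Gamma_{j-1}$ within $d^{1/2}2^{-j}$ of it. Define
$$g_{j,u}=g(u)-\{g(u^+)+g(u^-)\}/2\quad(j\ge1),\qquad g_{0,u}=g(u).$$
Then $|g_{j,u}|\le C\omega(2^{-j})$.

Choose $J$ with $2^J\le n^{1/d}<2^{J+1}$. For $j\le J$, round each coordinate of $g_{j,u}$ to a multiple of $2^{j-J}\omega(2^{-J})$. Each rounded coordinate has at most $C8^{J-j}$ possible values. The logarithm of the number of resulting codes is at most
$$C\sum_{j\le J}2^{jd}(1+J-j)\le C2^{Jd}\le Cn.$$
By induction on $j$, two maps with the same code differ at any dyadic point, and hence everywhere, by at most
$$C\sum_{j\le J}2^{j-J}\omega(2^{-J})+C\sum_{j>J}\omega(2^{-j})\le C\omega(n^{-1/d}).$$
Keep one manifold for each list of codes that occurs. □

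**LEMMA 5.** *Let $\mathcal N$ be a smooth closed submanifold of $\mathbb R^q\subset\mathcal L^2(D)$. Let $G:\mathbb R^q\to\mathcal L^2(D)$ be smooth, with $\|DG\|\le1/2$ and $\|D^2G\|\le1$. Then $g=\mathrm{id}+G$ embeds $\mathcal N$ as a manifold satisfying (B2), and maps the uniform law to a law with density bounded above and below. The constants depend only on $\mathcal N$.*

*Proof.* We have $|y-x|/2\le\|g(y)-g(x)\|\le3|y-x|/2$, which gives the embedding and the density bounds. Being smooth and compact, $\mathcal N$ satisfies (B2) with some $\tau_0>0$. The vector $Dg(x)P_x(y-x)$ is tangent to $g(\mathcal N)$ at $g(x)$. By Taylor's formula,
$$\|g(y)-g(x)-Dg(x)P_x(y-x)\|\le\Big(\frac3{4\tau_0}+\frac12\Big)|y-x|^2\le\Big(\frac3{\tau_0}+2\Big)\|g(y)-g(x)\|^2,$$
which proves (B2). □
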